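# Varying coefficient estimators without the rank condition: which compactly supported kernels converge?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what the smooth varying coefficient least squares estimator converges to when $E[XX^\top|Z]$ is singular, as it is when the regressors include a constant and a smoothing variable. We consider bounded, nonnegative, compactly supported kernels of VC type, and smooth models satisfying a moment condition and a constant rank condition. The estimator converges in all such models if and only if the kernel is of Pearson type: a beta density for scalar $Z$, and an affine image of a density proportional to $(1-|u|^2)^a$ on the unit ball otherwise. The convergence is almost sure, uniform on compact sets and over an explicit range of bandwidths, and the limit is a version of the coefficient function. For every other kernel, including the triangular and the product Epanechnikov kernels, there is a noiseless polynomial model in which the estimator diverges at every interior point.

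## 1 Introduction

Let $(Y_i,X_i,Z_i)$, $i=1,\dots,n$, be independent copies of a vector $(Y,X,Z)\in\mathbb R\times\mathbb R^p\times\mathbb R^d$ that follows the varying coefficient model of Hastie and Tibshirani (1993),
$$Y=X^\top\beta(Z)+\varepsilon,\qquad E[X\varepsilon|Z]=0.\tag{1.1}$$
Given a kernel $K$ and a bandwidth $h$, Li et al. (2002) estimate $\beta(z)$ by
$$\hat\beta_h(z)=\Big\{\sum_{i=1}^nX_iX_i^\top K(u_i)\Big\}^{-1}\sum_{i=1}^nX_iY_iK(u_i),\qquad u_i=\frac{Z_i-z}{h}.\tag{1.2}$$
Escanciano and Jacho-Chávez (2009) studied the strong consistency of (1.2) uniformly in the bandwidth. (Their $h$ is our $h^d$.) The shape of $K$ plays no role in their result. They require that $X$ and $Z$ share no component and that $E[XX^\top|Z=z]$ be invertible.

This rank condition is easy to violate. It fails if $X$ contains a constant and any function of $Z$. An example is a wage equation with a polynomial in potential experience and coefficients that vary with age and schooling. The matrix in (1.2) is typically still invertible, because $Z$ moves inside the window, so the estimator can be computed as usual. What does it estimate?

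In this paper we show that the answer depends on the shape of the kernel. Call a density $K$ a *Pearson kernel* if, after an invertible affine change of variable, it is almost everywhere proportional to
$$(1-u)^a(1+u)^{a'}\,\mathbb I\{|u|<1\}\quad(d=1),\qquad (1-|u|^2)^a\,\mathbb I\{|u|<1\}\quad(d\ge2),\tag{1.3}$$
with $a,a'\ge0$. The uniform, Epanechnikov, biweight and triweight kernels are of this type, in their spherical versions if $d\ge2$. The triangular, tricube and cosine kernels are not. Neither is any compactly supported product kernel with $d\ge2$.

We replace invertibility by smoothness and a constant rank condition, which holds off a closed null set for analytic designs without exact multicollinearity. Under the usual moment conditions and for suitable $a_n\le b_n\to0$, a Pearson kernel gives
$$\sup_{a_n\le h\le b_n}\|\hat\beta_h-\beta^*\|_I\to0\quad\text{almost surely (a.s.)},\tag{1.4}$$
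where $\|\cdot\|_I$ is the supremum norm on a compact set $I$. The limit $\beta^*$ is smooth and represents the same regression as $\beta$. For any other bounded, compactly supported density of VC type, we construct a bounded polynomial model with $\varepsilon=0$ in which
$$\inf_{a_n\le h\le b_n}\ \inf_{z\in I}|\hat\beta_h(z)|\to\infty\quad\text{a.s.}\tag{1.5}$$
whenever $b_n\to0$ and $na_n^{d+2}/\log n\to\infty$. Thus the spherical Epanechnikov kernel is always safe in this class of models, and the product Epanechnikov kernel is not.

The closest earlier results concern special singular designs. If $X$ lists all monomials in $Z$ up to a given degree, (1.2) is a local polynomial estimator, and Dony et al. (2006) treat it uniformly in the bandwidth for $d=1$. Related fits appear in local parametric regression (Gozalo and Linton, 2000) and in best local approximation (Chui et al., 1975, 1984). In the standard case of these theories the fitted family matches the Taylor coefficients of the target up to some order, and this determines the limit whatever the kernel. In our setting the matching equations are in general overdetermined.

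Phillips et al. (2017) and Li et al. (2020) handle degenerate kernel-weighted moment matrices caused by nonstationary regressors, using local rotations. A dependence on the kernel somewhat like ours is known for flat limits of radial basis interpolants (Driscoll and Fornberg, 2002; Schaback, 2005). To our knowledge, neither (1.4) for general singular designs nor the characterization of the kernels has been obtained before.

## 2 Theoretical Framework

Throughout, $K$ is a bounded probability density with compact support, and $V$ is a random vector with density $K$. For each polynomial $P$ we assume that
$$\{(PK)((\cdot-z)/h):h>0,\ z\in\mathbb R^d\}\ \text{ is pointwise measurable and of VC type.}\tag{2.1}$$
VC type means that the uniform $L_2$ covering numbers grow at most polynomially. All the kernels named above satisfy (2.1); see Nolan and Pollard (1987) and Dony et al. (2006, Section 4.1).

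Let $U\subset\mathbb R^d$ be an open set on which $Z$ has a positive continuous density $f$. We assume that $\beta$ and
$$\Sigma(t):=f(t)E[XX^\top|Z=t]$$
are $C^\infty$ on $U$. Let $\mathcal E_k(t)\subset\mathbb R^p$ be the span of the columns of the matrices $\partial^\alpha\Sigma(t)$, $|\alpha|\le k$, and put $\mathcal E_{-1}=\{0\}$. Our substitute for invertibility is that, for some integer $\kappa\ge0$,
$$\dim\mathcal E_k(t)\text{ is constant on }U\text{ for each }k\le\kappa,\qquad\mathcal E_\kappa(t)=\mathbb R^p.\tag{2.2}$$
We take the smallest such $\kappa$ and call it the *depth* of the design. The usual rank condition is $\kappa=0$.

Fix a compact set $I\subset U$ and a closed $\eta$-neighborhood $J\subset U$ of $I$. For $F:=|X|^2+|X||Y|$ we assume either
$$F\,\mathbb I\{Z\in J\}\text{ is a.s. bounded},\tag{2.3}$$
or
$$\sup_{t\in J}E[F^r|Z=t]<\infty\quad\text{for some }r>2.\tag{2.4}$$
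Set $\gamma=1$ under (2.3) and $\gamma=1-2/r$ under (2.4). Write
$$\delta_n(h):=\sqrt{\log n/(nh^d)}.$$
The letters $c,C$ denote positive constants that do not depend on $z$, $h$ or $n$. We need one result from empirical process theory.

**Theorem 1** (Einmahl and Mason, 2005, Proposition 2). *Let $(\omega_i,Z_i)$ be independent copies of $(\omega,Z)$, where $\omega$ is real and $|\omega|$ satisfies (2.3) or (2.4) in place of $F$. For a polynomial $P$, put $\eta_{n,h}(z)=(nh^d)^{-1}\sum_i\omega_iP(u_i)K(u_i)$. Then, for every $c>0$ and all small $h_0$, a.s.,*
$$\limsup_{n\to\infty}\ \sup_{c(\log n/n)^\gamma\le h^d\le h_0^d}\frac{\|\eta_{n,h}-E\eta_{n,h}\|_I}{\delta_n(h)}<\infty.$$

The original statement concerns possibly signed kernels with integral one and support in $[-1/2,1/2]^d$. The form above follows by rescaling $h$ and by adding to $PK$, and then subtracting, a multiple of $K$.

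The first lemma shows that (2.2) is a mild requirement.

**Lemma 2.1** *Suppose that $\Sigma$ is real analytic on a connected open set $U_1$, and that no $v\ne0$ has $v^\top X=0$ a.s. on $\{Z\in U_1\}$. Then (2.2) holds, with $\kappa\le p-1$, on an open set $U\subset U_1$ of full Lebesgue measure.*

*Proof.* Let $U$ be the set where the dimensions of $\mathcal E_0,\dots,\mathcal E_p$ are all maximal. It is open, and its complement lies in the zero set of a nonzero analytic function. These $p+1$ dimensions are nondecreasing and lie in $\{1,\dots,p\}$. Hence $\mathcal E_k=\mathcal E_{k+1}$ on $U$ for some $k\le p-1$. Derivatives of smooth sections of $\mathcal E_k$ then stay in $\mathcal E_k$, so $\mathcal E_k$ is constant on any ball in $U$. If $v$ is orthogonal to it, then $\Sigma v=0$ on that ball, and so on $U_1$. Thus $v^\top X=0$ a.s. on $\{Z\in U_1\}$, and $v=0$. ∎

Since $\Sigma$ has constant rank, $A:=\Sigma^{1/2}$ and its Moore–Penrose inverse $A^+$ are smooth on $U$. Leibniz's rule, applied to $\Sigma=AA$ and $A=A^+\Sigma$, gives
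$$\{v:\partial^\alpha A(t)v=0\text{ for all }|\alpha|\le k\}=\mathcal E_k(t)^\perp.\tag{2.5}$$
For $\mathbb R^p$-valued functions put
$$\langle g_1,g_2\rangle_{z,h}:=\int g_1(z+hu)^\top g_2(z+hu)K(u)\,du,$$
and let $\|\cdot\|_{z,h}$ be the associated seminorm.

**Lemma 2.2** *For each integer $N\ge0$ there are $C$ and $h_0>0$ such that, for $z\in I$, $0<h\le h_0$ and $v\in\mathbb R^p$,*
$$h^\kappa|v|+\max_{|\alpha|\le N}h^{|\alpha|}|\partial^\alpha A(z)v|\le C\|Av\|_{z,h}.$$

*Proof.* Let $M=\max_{|\alpha|\le\kappa}h^{|\alpha|}|\partial^\alpha A(z)v|$. By (2.5) and compactness, $M\ge ch^\kappa|v|$. All norms on polynomials of degree at most $\kappa$ are equivalent. So the Taylor polynomial of that degree of $u\mapsto A(z+hu)v$ has $L_2(K)$ norm at least $cM$. The remainder is at most $Ch^{\kappa+1}|v|\le ChM$. Hence $M\le C\|Av\|_{z,h}$ for small $h$. The terms with $|\alpha|>\kappa$ are at most $Ch^\kappa|v|$. ∎

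The last two lemmas collect classical properties of the densities (1.3), with proofs for completeness. The first is the Rodrigues formula (see Dunkl and Xu, 2014). For a Pearson kernel, let $q$ be the quadratic polynomial that equals $1-|u|^2$ in the coordinates of (1.3).

**Lemma 2.3** *Let $K$ be a Pearson kernel. For $|\alpha|\le k$ there is a polynomial $R_{\alpha,k}$ of degree at most $2k-|\alpha|$ such that, for every smooth $\varphi$,*
$$\int\varphi\,R_{\alpha,k}\,K\,du=\int(\partial^\alpha\varphi)\,q^kK\,du.\tag{2.6}$$
*If $K$ is even, $R_{\alpha,k}$ has the parity of $|\alpha|$.*

*Proof.* On $\Omega=\{q>0\}$ we have $q\,\partial_iK=\ell_iK$ with $\ell_i$ affine. For $m\ge1$ and a polynomial $Q$ it follows that
$$\partial_i(q^mQK)=q^{m-1}(mQ\,\partial_iq+q\,\partial_iQ+\ell_iQ)K.$$
By induction, $\partial^\alpha(q^kK)=q^{k-|\alpha|}Q_\alpha K$ with $\deg Q_\alpha\le|\alpha|$. Put $R_{\alpha,k}=(-1)^{|\alpha|}q^{k-|\alpha|}Q_\alpha$. The derivatives of $q^kK$ of order at most $k$ are bounded on $\Omega$, and those of order less than $k$ vanish on its boundary. Integration by parts gives (2.6). If $K$ is even, so is $q$, which gives the parity. ∎

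Part (a) of the next lemma goes back to Stein (1986) and Diaconis and Zabell (1991). The first step in the proof of part (b) is the characterization of spherical laws in Eaton (1986).

**Lemma 2.4** *$K$ is a Pearson kernel in each of the following cases.*

*(a) $d=1$, and there is a polynomial $\tau$ of degree at most two such that $E[\tau(V)\varphi'(V)]=E[(V-EV)\varphi(V)]$ for all polynomials $\varphi$.*

*(b) $d\ge2$, and for every $\theta\ne0$ and every polynomial $\pi$ of degree at most two, $E[\pi(V)|\theta^\top V]$ is a polynomial in $\theta^\top V$ of degree at most $\deg\pi$.*

*Proof.* (a) Let $\mu=EV$, and let $[u_-,u_+]$ be the convex hull of the support of $V$. The function $\Psi(u)=\int_u^\infty(v-\mu)K(v)\,dv$ is Lipschitz, positive on $(u_-,u_+)$ and zero elsewhere. The hypothesis says that $\Psi-\tau K$ is orthogonal to all polynomials, so $\Psi=\tau K$ a.e.

On $(u_-,u_+)$ we therefore have $\tau\ge\Psi/\|K\|_\infty>0$ and $(\log\Psi)'=-(u-\mu)/\tau$. Since $\log\Psi\to-\infty$ at both endpoints, $\tau$ vanishes at both, and $\tau=c(u-u_-)(u_+-u)$. Integration by partial fractions shows that $K=\Psi/\tau$ is proportional to $(u_+-u)^a(u-u_-)^{a'}$. Boundedness gives $a,a'\ge0$.

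(b) The hypothesis is affine invariant, so assume $EV=0$ and $EVV^\top=\mathrm{Id}$. If $w\perp\theta$, then $E[w^\top V|\theta^\top V]$ is affine in $\theta^\top V$, centered, and uncorrelated with $\theta^\top V$. So it is zero, and $E[w^\top Ve^{i\theta^\top V}]=0$. The characteristic function of $V$ is thus constant on spheres, and $K(u)=K_0(|u|)$ a.e. for some $K_0$.

Put $\Psi(u)=\int_{|u|}^\infty\rho K_0(\rho)\,d\rho$, so that $\nabla\Psi=-uK$. By hypothesis and symmetry, $E[V_2^2|V_1]=c_0+c_1V_1^2$ for some real $c_0,c_1$. For bounded continuous $\varphi$, let $\Lambda=\int\Psi(u)\varphi(u_1)\,du$. Integration by parts gives $E[V_j^2\varphi(V_1)]=\Lambda$ for each $j\ge2$. Hence
$$\Lambda=E[(c_0+c_1V_1^2)\varphi(V_1)]=E[(c_0+c_1|V|^2)\varphi(V_1)]-c_1(d-1)\Lambda.$$
The Fourier transform of the radial function $\{1+c_1(d-1)\}\Psi-(c_0+c_1|u|^2)K$ therefore vanishes on the first axis, and so everywhere. The factor in braces is not zero, for otherwise $K$ would be concentrated on a sphere.

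Thus $\Psi=\tau K$ a.e., with $\tau$ affine in $|u|^2$. The set where $\Psi>0$ is a ball $|u|<\rho_0$. There $\tau>0$, and the radial derivative of $\log\Psi$ is $-|u|/\tau$. As in (a), we get $\tau=c(\rho_0^2-|u|^2)$, and $K$ is proportional to $(\rho_0^2-|u|^2)^a$ with $a\ge0$. ∎

## 3 Main Consistency Result

Put $y:=A\beta$ and $G=G_h(z):=\int\Sigma(z+hu)K(u)\,du$. Since $v^\top Gv=\|Av\|^2_{z,h}$, Lemma 2.2 shows that $G$ is invertible for small $h$, with $\|G^{-1/2}\|\le Ch^{-\kappa}$. The population counterpart of (1.2) is
$$\beta_h(z):=G^{-1}\int(\Sigma\beta)(z+hu)K(u)\,du=\operatorname*{arg\,min}_{b\in\mathbb R^p}\|y-Ab\|_{z,h}.\tag{3.1}$$
We first compare $\hat\beta_h$ with $\beta_h$, then show that $\beta_h$ has a limit, and then turn to the converses. Theorem 2 collects the conclusions.

**The sampling error.** Let $a_n\le b_n$ satisfy
$$b_n\to0,\qquad a_n^d\ge c(\log n/n)^\gamma,\qquad na_n^{d+2\kappa}/\log n\to\infty.\tag{3.2}$$
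The bounds in this step hold a.s. for large $n$, uniformly in $z\in I$ and $h\in[a_n,b_n]$.

On $\{Z\in J\}$ the vector $X$ lies a.s. in the range of $\Sigma(Z)$. Hence $X=A(Z)\xi$ there, where $\xi=A^+(Z)X$ and $|\xi|\le C|X|$. Set $\xi=0$ elsewhere. With $B(t)=G^{-1/2}A(t)$, define
$$\hat\Gamma=\frac1{nh^d}\sum_iK(u_i)B(Z_i)\xi_i\xi_i^\top B(Z_i)^\top,\qquad\hat g=\frac1{nh^d}\sum_iK(u_i)B(Z_i)\xi_iY_i.$$
Then $G^{1/2}\hat\beta_h(z)=\hat\Gamma^{-1}\hat g$, $E\hat\Gamma=\mathrm{Id}$ and $E\hat g=G^{1/2}\beta_h(z)$. Moreover $|E\hat g|\le\|y\|_{z,h}\le C$ by (3.1).

By Lemma 2.2 and Taylor's formula, for $u$ in the support of $K$,
$$B(z+hu)=\sum_{|\alpha|\le2\kappa+1}B_\alpha u^\alpha+O(h^{\kappa+2}),$$
where the nonrandom matrices $B_\alpha=B_\alpha(z,h)$ are uniformly bounded. Theorem 1 gives $(nh^d)^{-1}\sum_iK(u_i)F_i=O(1)$. Dropping the remainder therefore changes $\hat\Gamma$, $\hat g$ and their means by $O(h^{\kappa+2})$. What is left is a linear combination, with bounded coefficients, of finitely many averages covered by Theorem 1. Thus
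$$\|\hat\Gamma-\mathrm{Id}\|+|\hat g-E\hat g|=O(\delta_n(h)+h^{\kappa+2}).$$
In particular $\hat\Gamma$ is invertible. Multiplying $\hat\Gamma^{-1}\hat g-E\hat g$ by $G^{-1/2}$ yields
$$\|\hat\beta_h-\beta_h\|_I=O(h^{-\kappa}\delta_n(h)+h^2).\tag{3.3}$$

**The limit for Pearson kernels.** Each differential equation satisfied by $A$ produces, through (2.6), a function that is orthogonal to all the fits $Av$ and depends smoothly on $h$ at $h=0$. We show that there are enough of these functions to account for the residual in (3.1).

Let $N=\kappa+1$. For $k\le N$, let $\mathcal N_k(t)$ be the space of families $(c_\alpha)_{|\alpha|\le k}$ of vectors in $\mathbb R^p$ with $\sum_\alpha c_\alpha^\top\partial^\alpha A(t)=0$. By (2.2) and (2.5), these spaces form nested smooth vector bundles. A smooth section of $\mathcal N_k$ is a differential operator $Dg=\sum_{|\alpha|\le k}c_\alpha^\top\partial^\alpha g$ such that $D(Av)=0$ for every constant vector $v$.

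On a small ball about a given point of $U$, choose sections $D_1,\dots,D_m$ of orders $k_1,\dots,k_m\le N$ such that, for each $k$, those with $k_j\le k$ form a basis of $\mathcal N_k(t)$ at every $t$. They have two properties.

- Since $\mathcal E_N=\mathbb R^p$, we have $p+m=p\binom{d+N}{d}$. This is the dimension of the space of $\mathbb R^p$-valued Taylor polynomials of degree $N$.
- At each point, the families of top-order coefficients of the $D_j$ with $k_j=k$ are linearly independent. Indeed, a combination with no top-order part lies in $\mathcal N_{k-1}(t)$, where $\mathcal N_{-1}=\{0\}$.

Rewrite each operator as $D_jg=\sum_{|\alpha|\le k_j}\partial^\alpha(c_{j\alpha}^\top g)$. This does not change its top-order coefficients. Define
$$W_j(t;z,h):=\sum_{|\alpha|\le k_j}c_{j\alpha}(t)\,h^{2k_j-|\alpha|}R_{\alpha,k_j}\Big(\frac{t-z}h\Big).\tag{3.4}$$
Whenever the window lies in the ball, (2.6) gives, for every $v$,
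$$\langle W_j(\cdot;z,h),Av\rangle_{z,h}=h^{2k_j}\int\{D_j(Av)\}(z+hu)\,q(u)^{k_j}K(u)\,du=0.\tag{3.5}$$

The degree bound in Lemma 2.3 makes $h^{2k-|\alpha|}R_{\alpha,k}(s/h)$ a homogeneous polynomial in $(s,h)$ of degree $2k-|\alpha|$. So $W_j$ is smooth in $(t,z,h)$ for all real $h$, including $h=0$. At $h=0$,
$$W_j(z+s;z,0)=\sum_{|\alpha|=k_j}c_{j\alpha}(z)R^{\rm top}_{\alpha,k_j}(s)+O(|s|^{k_j+1}),\tag{3.6}$$
where $R^{\rm top}_{\alpha,k}$ is the homogeneous part of degree $k$ of $R_{\alpha,k}$.

Let $L(z,h)$ be the linear map that sends $(b,\lambda)\in\mathbb R^p\times\mathbb R^m$ to the derivatives of order at most $N$, at $t=z$, of
$$A(t)b+\sum_j\lambda_jW_j(t;z,h).\tag{3.7}$$
It is a square matrix that is smooth in $(z,h)$. We claim that $L(z,0)$ is invertible.

Suppose that $L(z,0)(b,\lambda)=0$ with $\lambda\ne0$, and let $k=\min\{k_j:\lambda_j\ne0\}$. The operator $D=\sum_{k_j=k}\lambda_jD_j$ has top-order coefficients $c_\alpha$, $|\alpha|=k$, at $z$, and these are not all zero. Put $R=\sum_{|\alpha|=k}c_\alpha R_{\alpha,k}$, an $\mathbb R^p$-valued polynomial of degree at most $k$.

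Apply $D$ to (3.7), with $h=0$, and evaluate at $t=z$. The result is zero because $k\le N$. The term $Ab$ contributes nothing. By (3.6), neither do the $W_j$ with $k_j>k$, and the remaining terms give
$$\sum_{|\alpha|=k}c_\alpha^\top\partial^\alpha R=0,$$
the left side being a constant. Now (2.6) yields
$$\int|R|^2K\,du=\sum_{|\alpha|=k}\int\partial^\alpha(c_\alpha^\top R)\,q^kK\,du=0,$$
so $R=0$. But (2.6) also gives $\int u^\alpha RK\,du=\alpha!\,c_\alpha\int q^kK\,du$ for $|\alpha|=k$. Hence all $c_\alpha$ vanish, a contradiction. Therefore $\lambda=0$, and then $b=0$ by (2.5). This proves the claim.

For $z$ in a smaller closed ball and $|h|$ small, there are consequently smooth $b(z,h)$ and $\lambda(z,h)$ for which (3.7) agrees with $y$ to order $N$ at $z$. The difference $e$ between $y$ and (3.7) satisfies $\|e\|_{z,h}\le Ch^{N+1}$. By (3.1) and (3.5), the orthogonal projection of $e$ on $\{Av:v\in\mathbb R^p\}$ is $A\{\beta_h(z)-b(z,h)\}$. Lemma 2.2, applied on the closed ball, gives
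$$|\beta_h(z)-b(z,h)|\le Ch^{N+1-\kappa}=Ch^2.$$
Thus $\beta^*(z):=\lim_{h\to0}\beta_h(z)=b(z,0)$ exists and is smooth on $U$. If $K$ is even, (3.4) contains only even powers of $h$, so $b(z,h)$ is even in $h$. Covering $I$ by finitely many balls, we obtain
$$\|\beta_h-\beta^*\|_I=O(h^\sigma),\qquad\sigma=2\text{ if }K\text{ is even},\quad\sigma=1\text{ otherwise}.\tag{3.8}$$

Finally, let $h\to0$ in $G\beta_h(z)=\int(\Sigma\beta)(z+hu)K(u)\,du$. This gives $\Sigma\beta^*=\Sigma\beta$, and hence
$$X^\top\beta^*(Z)=X^\top\beta(Z)\quad\text{a.s. on }\{Z\in U\}.\tag{3.9}$$

**Designs of small depth.** Relations (3.8) and (3.9) also hold for every kernel if $\kappa\le1$, and for every even kernel if $\kappa=2$. Here a rotation in the spirit of Phillips et al. (2017) is enough.

Locally, choose a smooth orthogonal matrix $T(z)$ whose $k$th block of columns spans $\mathcal E_k\cap\mathcal E_{k-1}^\perp$, for $0\le k\le\kappa$. Let $\Delta_h$ be diagonal and equal to $h^k$ on block $k$. By (2.5), $\tilde A(u):=A(z+hu)T(z)\Delta_h^{-1}$ extends smoothly through $h=0$. At $h=0$ its $k$th block consists of linearly independent homogeneous polynomials of degree $k$, so $\int\tilde A^\top\tilde AK$ is invertible. We have
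$$\Delta_hT^\top\{\beta_h(z)-\beta(z)\}=\Big(\int\tilde A^\top\tilde AK\Big)^{-1}\int\tilde A(u)^\top A(z+hu)\{\beta(z+hu)-\beta(z)\}K(u)\,du.$$
The right side is smooth in $(z,h)$ and vanishes at $h=0$. If $\kappa\le1$, it follows that $\beta_h$ is smooth through $h=0$. If $\kappa=2$, then $h(\beta_h-\beta)$ is smooth. For even $K$ we have $\beta_{-h}=\beta_h$, so this function is odd in $h$, and $\beta_h$ is again smooth. This gives (3.8), and (3.9) follows as before.

**Divergence for all other kernels.** Suppose that $K$ is not a Pearson kernel. Let $Z$ be uniform on $U=(-1,1)^d$, and assume only that
$$b_n\to0,\qquad na_n^{d+2}/\log n\to\infty.\tag{3.10}$$
Then $\delta_n(h)=o(h)$. All limits in this step are a.s. and uniform in $z\in I$ and $h\in[a_n,b_n]$.

*The case $d=1$.* For each $k$ there is a unique polynomial $\tau_k$ of degree at most $k$ with
$$E[\tau_k(V)\varphi'(V)]=E[(V-EV)\varphi(V)],\qquad\varphi(u)=u,\dots,u^{k+1}.\tag{3.11}$$
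If $\deg\tau_k<k$, uniqueness gives $\tau_k=\tau_{k-1}$. Were this so for all $k\ge3$, Lemma 2.4(a) would apply with $\tau=\tau_2$. We can therefore fix $k\ge3$ with $\deg\tau_k=k$.

Let $g(t)=(1,t,\dots,t^{k+1})^\top$. According to an independent fair coin, set
$$(X,Y)=(g(Z),Z)\qquad\text{or}\qquad(X,Y)=(g'(Z),0).\tag{3.12}$$
This is model (1.1) with $\beta(t)=(t,0,\dots,0)^\top$ and $\varepsilon=0$. The space $\mathcal E_j$ is spanned by $g,g',\dots,g^{(j+1)}$, so (2.2) holds with $\kappa=k$.

Let $\nu_0$ and $\nu_1$ be the measures that put mass $4K(u_i)/(nh)$ at the points $u_i$ of the first and second group, respectively. By Theorem 1, their moments converge to those of $K$. Let $\hat\mu=\int u\,d\nu_0/\int d\nu_0$, and parametrize $b$ by the polynomial $S$ of degree at most $k+1$ given by
$$g(z+hu)^\top b=z+h\hat\mu+h^3S(u).$$
Up to a positive factor and an additive constant, the least squares criterion is
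$$\int S'^2\,d\nu_1-2\int(u-\hat\mu)S\,d\nu_0+h^2\int S^2\,d\nu_0.$$
Minimizing over the constant term of $S$ only centers the last integral. The other $k+1$ coefficients solve a linear system that converges to the nonsingular system (3.11). Hence $S'\to\tau_k$. The last coordinate of $\hat\beta_h(z)$ is therefore $h^{2-k}(c_*+o(1))$, where $c_*\ne0$ is the leading coefficient of $\tau_k$ divided by $k+1$.

*The case $d\ge2$.* For $\theta\ne0$ and a polynomial $\pi$, let $g(s)=(1,s,\dots,s^k)^\top$ and
$$X=g(\theta^\top Z),\qquad Y=\pi(Z).\tag{3.13}$$
This is model (1.1) with $\beta=(\pi,0,\dots,0)^\top$ and $\varepsilon=0$. The space $\mathcal E_j(t)$ is spanned by $g,\dots,g^{(j)}$ evaluated at $\theta^\top t$, so again (2.2) holds with $\kappa=k$.

Let $P_k$ be the monic orthogonal polynomial of degree $k$ for the law of $\theta^\top V$. In the regression of $\pi(V)$ on $g(\theta^\top V)$, the last coefficient is
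$$\ell_{\theta,k}(\pi)=E[\pi(V)P_k(\theta^\top V)]\big/E[P_k(\theta^\top V)^2].$$
Let $\hat\ell_{\theta,k}(\pi)$ be the same coefficient for the points $u_i$ with weights $K(u_i)$. It is linear in $\pi$ and vanishes on constants. By Theorem 1, it equals $\ell_{\theta,k}(\pi)+O(\delta_n(h))$ for each fixed $\pi$. The last coordinate of $\hat\beta_h(z)$ is
$$h^{-k}\,\hat\ell_{\theta,k}\big(\pi(z+h\,\cdot)\big).\tag{3.14}$$

If $\ell_{\theta,k}(\pi)\ne0$ for some $\theta$, some $k\ge2$ and some linear form $\pi$, we use these in (3.13). Then (3.14) equals $h^{1-k}\{\ell_{\theta,k}(\pi)+o(1)\}$.

Otherwise, since polynomials are dense in $L_2$ of the law of $\theta^\top V$, Lemma 2.4(b) shows that $\ell_{\theta,k}(\pi)\ne0$ for some $\theta$, some $k\ge3$ and some quadratic form $\pi$. Write $\pi(z+hu)=\pi(z)+h\nabla\pi(z)^\top u+h^2\pi(u)$. The linear term contributes $O(h\delta_n(h))=o(h^2)$ to $\hat\ell_{\theta,k}$. So (3.14) equals $h^{2-k}\{\ell_{\theta,k}(\pi)+o(1)\}$.

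In every case, $|\hat\beta_h(z)|\ge c/h$ for all large $n$.

**Smaller bandwidths.** Return to a general design of depth $\kappa$. Suppose that $I$ has interior points, and that $\varepsilon$ is normal, nondegenerate and independent of $(X,Z)$. Let $h=h_n\to0$, and work along a subsequence on which $nh^{d+2\kappa}\le C\log n$.

For some $c_1>0$ and large $n$, there are $M\ge n^{c_1}$ points $z_j\in I$ with disjoint windows. Choose unit vectors $v_j\perp\mathcal E_{\kappa-1}(z_j)$, and let $S_j$ be the sum of $(v_j^\top X_i)^2$ over the $j$th window. By (2.5), $ES_j\le Cnh^{d+2\kappa}$. Markov's inequality, applied to $\sum_jS_j$, shows that with probability at least $1/2$, at least half of the $S_j$ are at most $C\log n$.

Condition on values of the $(X_i,Z_i)$ for which this holds and all $\hat\beta_h(z_j)$ are defined. We have $v_j^\top\hat\beta_h(z_j)=\sum_iw_{ij}Y_i$, where the sum is over the $j$th window and $\sum_iw_{ij}v_j^\top X_i=1$. By the Cauchy–Schwarz inequality, $\sum_iw_{ij}^2\ge1/S_j$. So at least $M/2$ of these independent normal variables have variance at least $c/\log n$. For a small fixed $\zeta>0$ and large $n$, each of them misses any prescribed interval of length $2\zeta$ with probability at least $n^{-c_1/2}$. The probability that all lie within $\zeta$ of prescribed values therefore tends to zero.

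We now gather the hypotheses and state what has been proved.

**Assumption (K)** $K$ is a bounded probability density with compact support that satisfies (2.1).

**Assumption (D)** Model (1.1) holds. On an open set $U$ containing the compact set $I$, the density of $Z$ is positive and continuous, $\Sigma$ and $\beta$ are $C^\infty$, and (2.2) holds with depth $\kappa$. Either (2.3) or (2.4) holds.

**Theorem 2** *Let Assumption (K) hold.*

*(i) Let $K$ be a Pearson kernel. In every model satisfying Assumption (D) there is a $C^\infty$ function $\beta^*$ on $U$ that satisfies (3.9) and has the following property. For all bandwidth sequences satisfying (3.2), a.s., $\hat\beta_h(z)$ is defined for all $z\in I$ and $h\in[a_n,b_n]$ once $n$ is large, and*
$$\limsup_{n\to\infty}\ \sup_{a_n\le h\le b_n}\frac{\|\hat\beta_h-\beta^*\|_I}{h^\sigma+\sqrt{\log n/(nh^{d+2\kappa})}}<\infty,\tag{3.15}$$
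*where $\sigma=2$ if $K$ is even and $\sigma=1$ otherwise. In particular, (1.4) holds. The same is true for every $K$ if $\kappa\le1$, and for every even $K$ if $\kappa=2$.*

*(ii) If $K$ is not a Pearson kernel, there is a model satisfying Assumption (D), with $Z$ uniform on $U=(-1,1)^d$, bounded $(X,Y)$, polynomial $\Sigma$ and $\beta$, and $\varepsilon=0$, in which*
$$\liminf_{n\to\infty}\ \inf_{a_n\le h\le b_n}\ \inf_{z\in I}\ h\,|\hat\beta_h(z)|>0\quad\text{a.s.}$$
*for every compact $I\subset U$ and all bandwidth sequences satisfying (3.10).*

*(iii) Let Assumption (D) hold, let $I$ have interior points, and let $\varepsilon$ be normal, nondegenerate and independent of $(X,Z)$. If $h_n\to0$ is nonrandom and $\hat\beta_{h_n}$ converges in probability, uniformly on $I$, to a nonrandom function, then $nh_n^{d+2\kappa}/\log n\to\infty$.*

Because (i) and (ii) are uniform in $h$, they apply to any data-driven bandwidth, global or local, that a.s. lies in $[a_n,b_n]$ for large $n$. In the bounded case with an even Pearson kernel, a bandwidth of order $(\log n/n)^{1/(d+2\kappa+4)}$ gives the rate $(\log n/n)^{2/(d+2\kappa+4)}$. The rule-of-thumb order $n^{-1/(d+4)}$ is covered in the bounded case when $\kappa\le1$. By (iii), it is too small for normal errors when $\kappa\ge2$.

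The limit has a simple meaning when $X$ contains $Z$. Let $X=(1,Z^\top,X_0^\top)^\top$ with $\mathrm{Var}(X_0|Z=t)$ positive definite on $U$. Then $\kappa=1$, and $\Sigma\beta^*=\Sigma\beta$ shows that $\beta^*$ and $\beta$ have the same $X_0$ block. Put $r_h(t)=E[X|Z=t]^\top\{\beta(t)-\beta_h(z)\}$. The normal equations of (3.1) for $(1,Z^\top)$ say that the linear fit to $u\mapsto r_h(z+hu)$, with weight $f(z+hu)K(u)$, is zero. Hence $\nabla r_h(z)=O(h)$. Letting $h\to0$, we find for the $Z$ block
$$\beta^*_Z(z)=\beta_Z(z)+\sum_{l=1}^pE[X^{(l)}|Z=z]\,\nabla\beta_l(z).$$
The coefficient on $Z$ thus estimates the total marginal effect of $Z$ at fixed $X_0$, averaged over $X_0$ given $Z=z$.

For deeper designs the limit can depend on which Pearson kernel is used. Take (3.12) with $k=2$ and $K$ proportional to $(1-u^2)^a$. Then $\tau_2=(1-u^2)/(2a+2)$, and the last coordinate of $\beta^*$ is $-1/(6a+6)$.

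For the common product kernels, the failure in (ii) needs only a cubic in an index. Let $K$ be a product of $d\ge2$ copies of an even density with fourth cumulant $c_4$. In (3.13) take $\theta^\top Z=Z^{(1)}+2Z^{(2)}$, $k=3$ and $Y=Z^{(1)}$. A direct computation gives
$$E[V_1P_3(V_1+2V_2)]=-12c_4/5.$$
For the uniform, triangular, Epanechnikov and biweight densities $c_4<0$, so the estimated cubic coefficient is of exact order $h^{-2}$ at every interior point. This also shows that, for $d\ge2$, the last assertion of (i) does not extend to $\kappa=3$.

Finally, the constancy of the dimensions in (2.2) cannot be dropped for any kernel. Take $Z$ uniform on $(-1,1)$, $X=(1,Z^3)^\top$ and $Y=Z$. Then $\dim\mathcal E_1$ falls at the origin, and the second coordinate of $\beta_h(0)$ is $h^{-2}\mathrm{Cov}(V,V^3)/\mathrm{Var}(V^3)\to\infty$. Signed kernels and kernels of unbounded support lie outside Assumption (K), and we make no claim about them.
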